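# Near-Minimax Filtering at Every Time under Zero-Mean Wasserstein Ambiguity: The Worst-Case Memory Is Finite but Superpolynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a distributionally robust filter needs. The system is linear, with $n$ states and matrices known in advance. The initial state and the noises are independent and have zero mean, and their laws lie in stage-wise Wasserstein balls around nondegenerate Gaussians. At each time, we compare a filter's worst-case mean-square error over all admissible noise sequences with the minimax value for that time.

We first construct a linear recursive filter of order $(2n/\varepsilon)^{O(n^2)}$ that is within a factor $1+\varepsilon$ of minimax at every time. This bound does not depend on the horizon, the matrices, or the radii. We then show that polynomial memory is insufficient. For every positive integer $p$, there is an observable time-invariant system with at most $n$ states on which every filter that stores $n^p$ exact linear statistics and $n^p$ arbitrary bits loses a factor $cn^{c/p^2}$ in steady state. Here $c>0$ is a small absolute constant, and the filter may be nonlinear. Finally, at accuracy $\varepsilon$ of order $n^{-4}$, linear filters need exponential order on some time-varying systems.

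## 1. Introduction

The Kalman filter (KF) is optimal at every time, and it summarizes the whole measurement record in $n$ numbers. Its optimality relies on known noise statistics. Distributionally robust (DR) filtering seeks an estimator with the same two properties when the noise laws are only known to lie in ambiguity sets.

One line of work keeps the recursion and solves a one-step game at each stage [2, 3]. Jang, Hakobyan, and Yang [1] place Wasserstein balls on the initial state and on each process and measurement noise. They obtain a distributionally robust Kalman filter (DRKF) with $n$ states. Their optimality statement [1, Thm. 5] concerns the one-step game in which the previous posterior is held fixed. They leave open the dynamic game, in which the adversary chooses all the noise laws.

A second line of work solves one game for the whole horizon. Saddle points built on a KF are known for uncertain covariances [5] and for cumulative quadratic costs under stage-wise divergence balls [6]. The static Wasserstein problem is solved in [4]. With a single ball around the joint law of all noises, the finite-horizon filter comes from a semidefinite program that grows with the horizon [7, 8], and the infinite-horizon filter of [7] is generally non-rational.

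In these games one least-favorable law serves the whole horizon. A guarantee at every time is more demanding, because the least-favorable law of an old noise term depends on the time at which the error is evaluated. The minimax estimator may then have to reweight all past measurements at every step. We ask whether a recursion can do nearly as well, and how large it must be.

We answer this question for the model of [1] with positive definite nominal covariances and with the means fixed at their nominal values.

- **Finite order, uniformly over systems and horizons.** Every time-varying system with known matrices admits a linear filter of order $(2n/\varepsilon)^{O(n^2)}$ that is $(1+\varepsilon)$-minimax at every time (Theorem 1). No observability, stability, or boundedness assumption is needed.

- **Polynomial memory forces a polynomial loss.** On some observable time-invariant systems, every filter that stores $n^p$ linear statistics and $n^p$ bits loses a factor $cn^{c/p^2}$ (Theorem 2). A constant factor therefore requires memory $n^{\Omega(\sqrt{\log n})}$ in the worst case. The bound covers the DRKF, polynomial-size banks of KFs, and nonlinear algorithms of finite precision.

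- **Exponential order at high accuracy.** On some time-varying systems, a linear filter needs order $2^{\Omega(n)}$ to come within $1+cn^{-4}$ of minimax (Proposition 2).

To our knowledge, neither a horizon-free order bound nor a superpolynomial memory bound was known for stage-wise Wasserstein ambiguity.

Section 2 defines the criterion and the memory model. Section 3 constructs the filter, and Section 4 states the lower bounds. The proofs are in the appendices.

## 2. Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|g\|^2=\sum_s\|g_s\|^2$ for a finite sequence. The spectral norm is $\|\cdot\|_2$, and $\sigma_i(X)$ is the $i$th largest singular value of $X$. For integers, $(a,b]=\{a+1,\dots,b\}$. The symbols $W_2$, $\mathrm{TV}$, $\mathrm{KL}$, and $I(\cdot\,;\cdot)$ denote the type-2 Wasserstein distance, total variation distance, relative entropy, and mutual information in nats.

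### 2.1 Distributionally Robust Estimation at Every Time

Consider
$$
x_{t+1}=A_tx_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad t\ge0, \tag{1}
$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$, and measurement history $\mathcal Y_t=(y_0,\dots,y_t)$. We write $w_{-1}=x_0$. Define
$$
\mathbb D(\hat\Sigma,\theta)=\{\mathbb P:\ \mathbb P\text{ has mean zero and }W_2(\mathbb P,\mathcal N(0,\hat\Sigma))\le\theta\}.
$$

**Assumption 1.** The vectors $x_0,w_t,v_t$ are mutually independent. The law of each lies in its own set $\mathbb D(\hat\Sigma,\theta)$, with $\hat\Sigma\succ0$ and $\theta\ge0$. All matrices, nominal covariances, and radii are known in advance.

A joint law of this form is called *admissible*. A filter $\psi$ is a sequence of measurable maps $\psi_t(\mathcal Y_t)$. Its worst-case mean-square error (MSE) and the minimax value at time $t$ are
$$
R_t(\psi)=\sup_{\mathbb P\text{ admissible}}\mathbb E_{\mathbb P}\|x_t-\psi_t(\mathcal Y_t)\|^2,\qquad V_t=\inf_\psi R_t(\psi). \tag{2}
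$$

**Remark 1.** Known nonzero means can be subtracted. The balls in [1] also allow unknown mean shifts, which we exclude throughout. The least-favorable laws from which the DRKF is built keep the nominal means [1, Lemma 1], so they are admissible here after centering.

### 2.2 Filters with Limited Memory

A *linear filter of order $D$* has the form
$$
s_t=\mathsf F_ts_{t-1}+\mathsf G_ty_t,\qquad \psi_t=\mathsf H_ts_t,\qquad s_{-1}=0,
$$
with $s_t\in\mathbb R^D$ and deterministic matrices. Both DRKFs in [1] have order $n$.

For nonlinear filters, counting real registers is meaningless, since one real number can encode the entire history. We count linear statistics exactly and all other information in bits.

**Definition 1.** A filter has *memory $D$* if, for every $\tau$, there are a linear map $\Lambda_\tau$ into $\mathbb R^D$ and a measurable map $m_\tau$ with at most $2^D$ values such that each $\psi_t$, $t>\tau$, is a measurable function of
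$$
\Lambda_\tau\mathcal Y_\tau,\qquad m_\tau(\mathcal Y_\tau),\qquad y_{\tau+1},\dots,y_t.
$$

This class includes linear filters of order $D$, algorithms that carry $D$ bits between steps, and combinations of the two. Computation and precomputed time-varying coefficients are unrestricted.

## 3. Near-Minimax Filters of Finite Order

The filter consists of one KF with inflated covariances and a bounded collection of weighted sums of its innovations.

### 3.1 The Inflated Kalman Filter

Replace each nominal covariance by $\bar\Sigma=\hat\Sigma+(\theta^2/n)I$. Let $\bar x_t$, $P_t$, and $S_t$ be the estimate, posterior covariance, and innovation covariance of the resulting KF.

**Lemma 1.** For every matrix $G$,
$$
\operatorname{Tr}[G\hat\Sigma G^\top]+\theta^2\|G\|_2^2\le\sup_{\mathbb P\in\mathbb D(\hat\Sigma,\theta)}\mathbb E_{\xi\sim\mathbb P}\|G\xi\|^2\le\big(\|G\hat\Sigma^{1/2}\|+\theta\|G\|_2\big)^2. \tag{3}
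$$
If $G$ has at most $n$ rows, the supremum lies between $\operatorname{Tr}[G\bar\Sigma G^\top]$ and $(n+1)\operatorname{Tr}[G\bar\Sigma G^\top]$.

**Proposition 1.** Under Assumption 1, a linear function of $\mathcal Y_t$ attains $V_t$, and
$$
\operatorname{Tr}P_t\le V_t\le R_t(\bar x)\le(n+1)\operatorname{Tr}P_t.
$$

Both statements are proved in Appendix A. Linear optimality follows from the usual Gaussian saddle-point argument [4–6].

We describe linear estimators through a lossless realization, a standard device for time-varying systems [10]. Let $\bar e_t=P_t^{-1/2}(x_t-\bar x_t)$, and let $\nu_t$ be the innovation multiplied by $S_t^{-1/2}$. Let $\xi_t$ stack $w_{t-1}$ and $v_t$, each whitened by its inflated covariance. The KF equations give, for every noise realization,
$$
\begin{bmatrix}\bar e_t\\ \nu_t\end{bmatrix}=O_t\begin{bmatrix}\bar e_{t-1}\\ \xi_t\end{bmatrix},\qquad O_t=\begin{bmatrix}F_t&*\\ B_t&*\end{bmatrix},
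$$
where $F_0=0$, $B_0=0$, and $\bar e_{-1}=0$. Under the inflated Gaussian law, the variables on each side are uncorrelated with identity covariance. Hence $O_tO_t^\top=I$.

Every linear estimator of $x_t$ can be written as $\bar x_t-\sum_{s\le t}u_s\nu_s$, with $u_s\in\mathbb R^{n\times n_y}$. Set $z_t=P_t^{1/2}$ and run the backward recursion
$$
[\,z_{s-1}\ \ g_s\,]=[\,z_s\ \ u_s\,]\,O_s. \tag{4}
$$
Then $z_{-1}=0$, the estimation error is $\sum_{s\le t}g_s\xi_s$, and
$$
\|z_{s-1}\|^2+\|g_s\|^2=\|z_s\|^2+\|u_s\|^2. \tag{5}
$$

We call any solution $(z,u,g)$ of (4) on an interval $(a,b]$ a *trajectory*. It has input $u$, output $g$, and boundary states $z_b,z_a\in\mathbb R^{n\times n}$. Its *cost* is
$$
|g|_*^2=\sum_{s\in(a,b]}\sup\mathbb E\|g_s\xi_s\|^2,
$$
where each supremum is over admissible laws. On $(-1,t]$, the cost is the worst-case MSE of the estimator. The function $|\cdot|_*$ is a norm, and Lemma 1 gives
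$$
\|g\|\le|g|_*\le\sqrt{n+1}\,\|g\|. \tag{6}
$$

### 3.2 Epochs and Stored Statistics

A filter can forget different directions of the state at very different rates. We separate these rates using singular values. The resulting hierarchy has depth $n$ for every horizon, in the spirit of Simon's factorization forests [11].

Let $\Phi(b,a)=F_b\cdots F_{a+1}$, with $\Phi(a,a)=I$. Each $F_s$ is a contraction, so the singular values of $\Phi(b,a)$ cannot increase when $(a,b]$ is enlarged. For $0<\varepsilon\le1$, set
$$
\delta=\frac{\varepsilon}{60n^2},\qquad J=\lceil2n\delta^{-2}\ln(1/\delta)\rceil,\qquad M=J\lceil\delta^{-2}\rceil.
$$

**Epochs.** The only level-$0$ epoch is $(-1,\infty)$. For $i=1,\dots,n$, divide each level-$(i-1)$ epoch from left to right into level-$i$ epochs. An epoch starting at $a+1$ ends at the first $b$ for which
$$
\sigma_i(\Phi(b,a))^2<1-\delta^2, \tag{7}
$$
or at the end of its parent if that comes first. If neither occurs, it is infinite.

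At time $t$, the *current* epoch of each level is the one containing $t+1$. Consider the completed level-$i$ epochs inside the current level-$(i-1)$ epoch. The first $M$ and the last $M$ of them are *retained*. An epoch retained at time $t$ was retained or current at time $t-1$.

**Statistics.** Cover the unit ball of $\mathbb R^{n\times n}$ by at most $(5M/\delta)^{n^2}$ closed balls of diameter $\delta/M$. A *cell* is the product of two such balls.

For each finite epoch $I=(a,b]$ and cell $\mathcal C$, consider the trajectories on $I$ with $(z_b,z_a)\in\mathcal C$. If there are any, choose one of least cost. The minimum exists by (5) and (6). Denote its input by $u^{I,\mathcal C}$. The associated statistic is
$$
\sum_{s\in I}u_s^{I,\mathcal C}\nu_s\in\mathbb R^n. \tag{8}
$$

### 3.3 Algorithm and Complexity

**Algorithm 1.**

*Offline stage.* Compute the inflated KF gains, the epochs, and the inputs $u^{I,\mathcal C}$. For each $t$, choose the linear function of $\bar x_t$ and the retained statistics that has the smallest worst-case MSE.

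*Online stage, at time $t$.*

1. Update $\bar x_t$ and compute $\nu_t$.
2. Add the term with $s=t$ to the sums (8) of all finite epochs containing $t$.
3. Discard the sums of epochs that are neither current nor retained.
4. Apply the linear function chosen for time $t$.

**Theorem 1.** Suppose Assumption 1 holds and $0<\varepsilon\le1$. Algorithm 1 is a linear filter of order at most $(2n/\varepsilon)^{Cn^2}$, where $C$ is an absolute constant, and
$$
R_t(\psi)\le(1+\varepsilon)V_t\qquad\text{for all }t\ge0.
$$

Appendix B contains the proof. For fixed $n$, the order is polynomial in $1/\varepsilon$, and it does not depend on $n_y$. The coefficients used in an epoch depend on the system matrices up to the end of that epoch. We make no claim that the offline stage is efficient.

## 4. Lower Bounds on Memory

### 4.1 Polynomial Memory

By Proposition 1, order $n$ suffices for a factor $n+1$. The next theorem shows that the worst-case factor remains polynomial in $n$ under every polynomial memory budget.

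**Theorem 2.** Let $c=10^{-11}$. For all positive integers $n$ and $p$, there is a system satisfying Assumption 1 with the following properties.

(i) It is time-invariant and observable, and it has at most $n$ states and $n$ outputs. Its nominal noise laws and its positive radii do not vary with time.

(ii) The value $V_\infty=\limsup_{t\to\infty}V_t$ is positive and finite.

(iii) Every filter with memory $n^p$ satisfies
$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}R_t(\psi)\ge c\,n^{c/p^2}\,V_\infty.
$$

Appendix C contains the proof. Taking $p$ to be a small multiple of $\sqrt{\ln n}$ gives the following consequence.

**Corollary 1.** Fix $\varrho\ge1$. Suppose that every system with at most $n$ states satisfying Assumption 1 admits a filter with memory $D$ and $R_t\le\varrho V_t$ for all $t$. Then, for large $n$, we have $D\ge n^{c_\varrho\sqrt{\ln n}}$, where $c_\varrho>0$ depends only on $\varrho$.

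The hard system has many output channels, each a sum of slowly growing sinusoids. The channels share one Wasserstein budget, so a linear estimator pays at each lag for its largest channel weight. Uniformly small weights exist, but they contain superpolynomially many harmonics.

To defeat nonlinear filters, the adversary cancels the low-order harmonics of a signal with a drift in the noise. Rare outliers restore the zero mean. What remains of the signal is spread over too many frequencies to be stored.

Several ingredients come from earlier work. Averaging Riesz products against a measure with prescribed moments is Méla's construction [12]. Bourgain [13] proved a related superpolynomial rank phenomenon for operators on $L^p$, and dual polynomials give rank bounds in the pattern matrix method [14]. Hiding a bias behind a rare event is standard in heavy-tailed mean estimation [15].

**Remark 2.** Theorem 2 is a worst-case statement. Its systems are slightly unstable and badly scaled, and its constants are not optimized. The supremum over noise laws is taken separately at each $t$. The theorem thus does not conflict with saddle-point results for cumulative costs, where one supremum stands outside the sum.

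### 4.2 High Accuracy

The exponential size in Theorem 1 cannot be avoided when $\varepsilon$ is polynomially small.

**Proposition 2.** There is an absolute constant $c'>0$ with the following property. For every even $n\ge6$, there is a time-varying system with $n$ states and two outputs, satisfying Assumption 1, on which every linear filter with $R_t\le(1+c'n^{-4})V_t$ for all $t$ has order at least $2^n/(16n)$.

Appendix D contains the proof.

## 5. Conclusions

Under zero-mean stage-wise Wasserstein ambiguity, a linear system with known matrices has a finite-dimensional filter that is near-minimax at every time. Its order depends only on the state dimension and the accuracy. In the worst case, no polynomial number of linear statistics and bits achieves even a constant factor.

For a fixed factor greater than one, the required memory lies between $n^{\Omega(\sqrt{\log n})}$ and $n^{O(n^2)}$. Closing this gap remains open. So do the corresponding questions for unknown means and for system matrices that are revealed online.

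## Appendix A. Proofs for the Inflated Kalman Filter

### A.1 Proof of Lemma 1

Couple $\xi$ optimally with $\hat\xi\sim\mathcal N(0,\hat\Sigma)$. Minkowski's inequality gives the upper bound in (3). For the lower bound, add to $\hat\xi$ an independent $\mathcal N(0,\theta^2)$ multiple of a top unit right singular vector of $G$.

The last claim follows from $\|G\|^2/n\le\|G\|_2^2\le\|G\|^2$ and $(a+b)^2\le(n+1)(a^2+b^2/n)$. ∎

### A.2 Proof of Proposition 1

By Gelbrich's inequality and its equality case for Gaussians [9], the covariances of the laws in $\mathbb D(\hat\Sigma,\theta)$ form a compact Bures ball. The centered Gaussian with any such covariance belongs to $\mathbb D(\hat\Sigma,\theta)$. The ball is convex because $W_2^2$ is convex under mixtures.

The MSE of a linear estimator is convex in its coefficients and linear in the noise covariances. By Sion's minimax theorem, the minimax value over linear estimators equals the largest linear minimum MSE over admissible covariances. Under a Gaussian law, the linear minimum MSE is also the minimum over all estimators. Hence the linear minimax value equals $V_t$.

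This value is attained, since it is the least squared norm on a finite-dimensional affine space of error maps. Finally, apply Lemma 1 to each noise term and use the optimality of $\bar x_t$ under the inflated Gaussian law. This gives the stated inequalities. ∎

## Appendix B. Proof of Theorem 1

At most $n(2M+1)$ epochs of levels $1,\dots,n$ are current or retained. The order is therefore at most
$$
n+n^2(2M+1)(5M/\delta)^{2n^2}.
$$
Since $M\le\delta^{-6}$, this has the stated form.

Fix $t$. Take the trajectory of a minimax linear estimator and divide it by $\sqrt{V_t}$. Call the result $(z,u,g)$, so that $|g|_*=1$. Summing (5) and using $z_{-1}=0$ gives
$$
\|z_a\|^2+\sum_{s\le a}\|u_s\|^2\le1\qquad(-1\le a\le t). \tag{9}
$$
We replace $u$ piece by piece with inputs that the filter can implement.

### B.1 Partition into Gaps and Retained Epochs

Let the current level-$i$ epoch start at $a_i+1$. Then $-1=a_0\le a_1\le\dots\le a_n\le t$, and
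$$
\sigma_i(\Phi(t,a_i))^2\ge1-\delta^2\qquad(1\le i\le n). \tag{10}
$$

The interval $(a_{i-1},a_i]$ is a union of completed level-$i$ epochs. Each satisfies (7), because their parent has not ended. The product of the $i$ largest singular values is submultiplicative. Hence every group $(a,b]$ of $J$ consecutive such epochs satisfies
$$
\sigma_i(\Phi(b,a))\le(1-\delta^2)^{J/(2i)}\le\delta. \tag{11}
$$

If $(a_{i-1},a_i]$ contains at most $2M$ epochs, all are retained. Otherwise, divide the first $M$ epochs into $\lceil\delta^{-2}\rceil$ groups of $J$. By (9), one group $(a,a']$ has $\sum\|u_s\|^2\le\delta^2$. In the same way, one group $(b',b]$ among the last $M$ epochs has $\sum\|u_s\|^2\le\delta^2$. We call $(a,b]$ a *gap*.

We also call $(a_n,t]$ a gap, and for it we put $a=a'=a_n$ and $b=b'=t$. Thus $(-1,t]$ is partitioned into at most $n+1$ gaps and at most $2nM$ retained epochs.

Write $\lambda(b,a)=\|\Phi(b,a)\|^2$. Every gap satisfies
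$$
\lambda(a',a)-\lambda(b',a)\le n\delta^2,\qquad \lambda(b,b')-\lambda(b,a)\le n\delta^2. \tag{12}
$$
Indeed, for a level-$i$ gap, each of the four intervals lies in $(a_{i-1},t]$ and contains a group. By (10) at level $i-1$ (not needed if $i=1$) and by (11), all four values lie in
$$
\big[(i-1)(1-\delta^2),\ i-1+(n-i+1)\delta^2\big],
$$
an interval of length $n\delta^2$. For the last gap, they lie in $[n(1-\delta^2),n]$.

### B.2 Replacement on a Gap

On a gap, let $(\tilde z,0,\tilde g)$ be the trajectory with zero input and $\tilde z_b=z_b$. The difference between the original trajectory and this one has input $u$ and zero state at $b$.

By (5), the inputs on $(a,a']\cup(b',b]$ contribute at most $\sqrt2\,\delta$ to $\|z_a-\tilde z_a\|$. The remaining inputs contribute
$$
\sum_{s\in(a',b']}u_sB_s\Phi(s-1,a).
$$
Since $F_s^\top F_s+B_s^\top B_s\preceq I$, we have
$$
\|B_s\Phi(s-1,a)\|^2\le\lambda(s-1,a)-\lambda(s,a).
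$$
The Cauchy–Schwarz inequality, (9), and (12) bound the norm of this contribution by $\sqrt n\,\delta$. Therefore
$$
\|z_a-\tilde z_a\|\le3\sqrt n\,\delta. \tag{13}
$$

On $(b',b]$, identity (5) gives $\|g-\tilde g\|\le\delta$. On $(a,b']$, it gives
$$
\sum_{s\in(a,b']}\|\tilde g_s\|^2=\operatorname{Tr}\Big[z_b\big(\Phi(b,b')\Phi(b,b')^\top-\Phi(b,a)\Phi(b,a)^\top\big)z_b^\top\Big]\le n\delta^2.
$$
Here we used $\|z_b\|\le1$, and that the middle matrix is positive semidefinite with trace at most $n\delta^2$.

Define $\hat g=g$ on $(b',b]$ and $\hat g=0$ on $(a,b']$. Then, on the gap,
$$
|\hat g|_*\le|g|_*,\qquad\|\tilde g-\hat g\|\le2\sqrt n\,\delta. \tag{14}
$$

### B.3 Replacement on a Retained Epoch

Let $(a,b]$ be a retained epoch in the partition. By (9), the pair $(z_b,z_a)$ lies in some cell. Let $(\tilde z,\tilde u,\tilde g)$ be the trajectory chosen for that cell, and put $\hat g=\tilde g$.

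Each of its two boundary states is within $\delta/M$ of the original one. By minimality, $|\hat g|_*\le|g|_*$ on the epoch.

### B.4 Joining the Pieces

Concatenate the replacement inputs and run (4) from $z_t$. Let $g'$ be the resulting output. After multiplication by $\sqrt{V_t}$, this trajectory describes the estimator
$$
\bar x_t-\sqrt{V_t}\sum_{s\le t}\tilde u_s\nu_s.
$$
It is a linear function of $\bar x_t$ and retained statistics, so it is available to Algorithm 1.

By linearity, $g'-\tilde g$ is a sum of zero-input responses, one for the state mismatch at the right end of each piece. By (5), each response has norm at most that of its mismatch. By (13) and Section B.3, the mismatches sum to at most $3(n+1)\sqrt n\,\delta+4n\delta$. Together with (14), this gives
$$
\|g'-\hat g\|\le5(n+1)\sqrt n\,\delta+4n\delta\le14n^{3/2}\delta.
$$

Costs add over the pieces, so $|\hat g|_*\le1$. Now (6) yields
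$$
|g'|_*\le1+20n^2\delta=1+\varepsilon/3.
$$
Hence $R_t(\psi)\le(1+\varepsilon/3)^2V_t\le(1+\varepsilon)V_t$. ∎

## Appendix C. Proof of Theorem 2

The auxiliary notation in this appendix is independent of that in Section 3.

### C.1 An Information Bound

We use the entropy form of the geometric Brascamp–Lieb inequality [16, 17]. Let $\xi$ be standard Gaussian, and let the orthogonal projectors $\Pi_j$ and weights $c_j\ge0$ satisfy $\sum_jc_j\Pi_j=I$. Then, for every random vector $X$,
$$
\sum_jc_j\,\mathrm{KL}(\Pi_jX\,\|\,\Pi_j\xi)\le\mathrm{KL}(X\,\|\,\xi). \tag{15}
$$
The inequality also holds when $\sum_jc_j\Pi_j\preceq I$. To see this, complete the sum with rank-one projectors and drop their nonnegative terms.

**Lemma 2.** Let $\xi,\xi'$ be independent standard Gaussian vectors. Let $\mathcal M(y)=(\Lambda y,m(y))$, where $\Lambda$ is linear of rank at most $D$ and $m$ takes at most $2^D$ values. Denote by $Q_\alpha$ the law of $\mathcal M(\alpha+\xi+\xi')$.

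Let $j$ be uniform on a finite set. Given $j$, let $\alpha,\alpha'$ be independent copies of a random vector in the range of an orthogonal projector $\Pi_j$. Suppose that
$$
\mathbb E\,\Pi_j\preceq\kappa I,\qquad\mathbb E\big[e^{\langle\alpha,\alpha'\rangle}\mid j\big]\le1+\chi^2\quad\text{for every }j.
$$
Then $\mathbb E\,\mathrm{TV}(Q_\alpha,Q_0)\le\sqrt{\kappa D}+\chi/2$.

*Proof.* Put $Z=\mathcal M(\xi+\xi')$. Then
$$
I(\xi;Z)\le\tfrac D2\ln2+D\ln2\le2D.
$$
Apply (15) to the conditional law of $\xi$ given $Z$, and average over $Z$. This gives $\mathbb E_j\,I(\Pi_j\xi;Z)\le2\kappa D$.

For $w$ in the range of $\Pi_j$, let $k_j(w)\in[0,1]$ be the total variation distance between $Q_0$ and the law of $\mathcal M(w+(I-\Pi_j)\xi+\xi')$. Pinsker's and Jensen's inequalities give $\mathbb E\,k_j(\Pi_j\xi)\le\sqrt{\kappa D}$. By convexity,
$$
\mathrm{TV}(Q_\alpha,Q_0)\le\mathbb E_\xi\,k_j(\alpha+\Pi_j\xi).
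$$

Given $j$, the chi-square divergence of $\alpha+\Pi_j\xi$ from $\Pi_j\xi$ equals $\mathbb E[e^{\langle\alpha,\alpha'\rangle}\mid j]-1$. Their total variation distance is thus at most $\chi/2$. Averaging proves the claim. ∎

### C.2 Trigonometric Polynomials

Fix integers $d\ge1$ and $k\ge3$, and set
$$
\ell=dk,\qquad\sigma=2^{-d^2},\qquad q=324d^2k/\sigma^2,\qquad H=e^{3\sigma^2q}=e^{972d^2k},\qquad K=\lceil H\rceil.
$$

For each channel $a\le K$, choose primes $N_{a,i}\ge5$, $i\le q+K$, with all these primes distinct. Let $N$ be their product, and let $\mathsf E$ denote the average of an $N$-periodic function on $\mathbb Z$. By the Chinese remainder theorem, the residues modulo the different primes are independent and uniform under $\mathsf E$.

For a fixed channel $a$, write
$$
c_i(u)=\cos(2\pi u/N_{a,i}),\qquad c_U=\prod_{i\in U}c_i,\qquad S=K^{-1/2}\sum_{l=1}^Kc_{q+l}.
$$
The function $c_U$ is the average of $2^{|U|}$ characters, and different sets $U$ involve different characters.

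Let $\mathcal X_a$ consist of the characters that occur when $U$ has $k$ elements in $\{1,\dots,q\}$ and one element above $q$. Let $\mathcal F_a$ be the space of real functions in their span. It is invariant under translation and reflection, and its dimension is $2^{k+1}K\binom qk$.

**Lemma 3.** For each channel there are real functions $f,g,h,\rho$ of that channel's residues with the following properties. The numbers $\hat f>0$ and $g(0)$ are the same for all channels.

(i) $|f|\le1$, and the Fourier coefficient of $f$ at every character in $\mathcal X_a$ equals $\hat f$.

(ii) $g\in\mathcal F_a$ and $\hat f\,g(0)\ge2^k/(2\sqrt e)$.

(iii) $\mathsf E|h|\le1$ and $\mathsf Eh^4\le H$.

(iv) $g-h=\rho S$, where $\rho$ depends only on the first $q$ residues. Moreover, $1\le\mathsf E\rho^2\le\sqrt H$, and every Fourier coefficient of $\rho$ has modulus at most $\sigma^\ell$.

*Proof.* Put $\beta=\sqrt{k/q}$ and
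$$
f=\frac{\operatorname{Re}\big[\mathrm i^{-k}\prod_{i\le q}(1+\mathrm i\beta c_i)\big]}{(1+\beta^2)^{q/2}}\cdot\frac{\operatorname{Im}\prod_{l\le K}(1+\mathrm i\,c_{q+l}/\sqrt K)}{(1+1/K)^{K/2}}.
$$
Each factor has modulus at most one. Expanding the products proves (i), with
$$
\hat f\ge\Big(\frac{\beta}{2\sqrt e}\Big)^k\frac1{2\sqrt{eK}}. \tag{16}
$$

Next we construct a measure with prescribed moments. By Bernstein's ellipse inequality, a polynomial of degree at most $\ell$ that is bounded by one on $[-1,1]$ is bounded by $(R+\sqrt{1+R^2})^\ell\le e^{\ell R}$ on the complex disc of radius $R$. Cauchy's estimate with $R=k/\ell$ bounds its $k$th coefficient by $(ed)^k$.

After rescaling, the Hahn–Banach and Riesz representation theorems give a signed measure $\mathfrak m$ on $[-\sigma,\sigma]$ such that
$$
\int\zeta^j\,d\mathfrak m(\zeta)=\mathbf 1_{\{j=k\}}\quad(0\le j\le\ell),\qquad\|\mathfrak m\|\le(ed/\sigma)^k.
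$$
Here $\|\mathfrak m\|$ is the total mass of $|\mathfrak m|$. Define
$$
g_0=\frac1{\|\mathfrak m\|}\sum_{\substack{U\subseteq\{1,\dots,q\}\\|U|=k}}c_U,\qquad h_0=\frac1{\|\mathfrak m\|}\int\prod_{i\le q}(1+\zeta c_i)\,d\mathfrak m(\zeta),
$$
and put $g=g_0S$, $h=h_0S$, and $\rho=g_0-h_0$.

We have $g(0)\ge\sqrt K\,(q/k)^k(\sigma/(ed))^k$. Since $\sigma=18d\sqrt{k/q}$, inequality (16) gives
$$
\hat f\,g(0)\ge\frac{(9e^{-3/2})^k}{2\sqrt e}\ge\frac{2^k}{2\sqrt e}.
$$
This proves (ii).

Each product in $h_0$ is nonnegative with mean one, and
$$
\mathsf E(1+\zeta c_i)^4=1+3\zeta^2+\tfrac38\zeta^4\le e^{3\zeta^2}.
$$
Hence $\mathsf E|h_0|\le1$ and $\mathsf Eh_0^4\le H$. The function $S$ is independent of $h_0$ and satisfies $\mathsf ES^4\le1$. This proves (iii).

By the moment conditions, $-\rho$ is the part of the expansion of $h_0$ with $|U|>\ell$. This gives the bound on its Fourier coefficients, and also $\mathsf E\rho^2\le\mathsf Eh_0^2\le\sqrt H$. Finally, since $k\ge3$,
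$$
2\le\hat f\,g(0)=\mathsf E[fg]\le\mathsf E|h|+(\mathsf E\rho^2)^{1/2}.
$$
Thus $\mathsf E\rho^2\ge1$, which completes (iv). ∎

From now on, a subscript $a$ on these functions indicates the channel.

### C.3 The System and Its Minimax Value

Let $L$ be a large multiple of $N$, and put $r=1-1/L$. We require $r^{2N}\ge1/2$. Two further largeness conditions, which involve only the objects of Section C.2, appear below. Since $1-r^N\ge N/(2L)$, every nonnegative $N$-periodic function $F$ satisfies
$$
\sum_{j\ge0}r^{2j}F(j)\le\frac{N\,\mathsf EF}{1-r^N}\le2L\,\mathsf EF. \tag{17}
$$

The state space is $\bigoplus_a\mathcal F_a$. For a state $X=(X_a)_a$, define
$$
(AX)_a(u)=r^{-1}X_a(u+1),\qquad(CX)_a=X_a(0).
$$
Any $N$ consecutive noise-free outputs determine the state, so the system is observable. Its dimension is
$$
2^{k+1}K^2\binom qk\le8H^2\big(648e\,d^2\,4^{d^2}\big)^k\le e^{2000d^2k}. \tag{18}
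$$

Complete $C$ to a linear isomorphism $(C,C')$ onto Euclidean space, and use the coordinates $x=(CX,\eta C'X)$ with $\eta>0$. The first $K$ coordinates of $x$ are then the noise-free outputs. The ambiguity sets are
$$
x_0:\ \mathbb D(I,1),\qquad w_t:\ \mathbb D(\eta'^2I,\eta'),\qquad v_t:\ \mathbb D(I/K,1).
$$

For $t\ge L$, estimate coordinate $a\le K$ by
$$
\frac1{L\hat f}\sum_{j=0}^{L-1}r^{-j}f_a(j)\,y_{a,t-j}.
$$
Without noise, $y_{a,t-j}=r^jX_a(-j)$, where $X$ is the state at time $t$. By Lemma 3(i), the estimate is then exact.

At each lag, the weight matrix is diagonal with entries of modulus at most $4/(L\hat f)$. By (3), measurement noise contributes at most $64/(L\hat f^2)$ to the worst-case MSE of these coordinates.

Estimate the remaining coordinates by a linear function of the same $L$ outputs that is exact without noise. Measurement noise contributes $O(\eta^2)$ to their MSE. For fixed $\eta$, process noise contributes $O(\eta'^2)$ in total, and $x_0$ contributes nothing. Choosing first $\eta$ and then $\eta'$ small gives
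$$
V_t\le\frac{65}{L\hat f^2}\qquad(t\ge L). \tag{19}
$$

Also, $P_t^{-1}\preceq\bar\Sigma_w^{-1}+C^\top\bar\Sigma_v^{-1}C$ for $t\ge1$. Proposition 1 therefore gives $V_\infty>0$.

### C.4 The Adversary

Set $\gamma=10^{-3}$ and $\Delta^2=\gamma/(KL)$. Consider a filter with memory
$$
D\le\frac\gamma2\,\sigma^{-2\ell}=\frac{4^{d^3k}}{2000}. \tag{20}
$$

Fix a large $\tau$ such that $N$ divides $\tau+1$. Draw $t$ uniformly from $(\tau,\tau+N]$, and draw independent uniform signs $b_1,\dots,b_K$. Put $\bar h=K^{-1}\sum_a|h_a|$. For $s\le\tau$, define
$$
\mu_{a,s}=b_a\Delta r^{\tau-s}h_a(t-s),\qquad\Theta_s=K\Delta r^{\tau-s}\max\{2,\bar h(t-s)\}.
$$

Given $(t,b)$, draw independent outliers
$$
\zeta_{a,s}=\begin{cases}\operatorname{sign}(\mu_{a,s})/\Theta_s&\text{with probability }|\mu_{a,s}|\Theta_s,\\0&\text{otherwise.}\end{cases}
$$
These probabilities are at most one for large $L$, since $\Delta\to0$.

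Let $x_0$, $w_s$, and $v_s^\circ$ have their nominal laws. Set $v_s=v_s^\circ+\zeta_s-\mu_s$ for $s\le\tau$, and $v_s=v_s^\circ$ afterward. We have
$$
\mathbb E\zeta_s=\mu_s,\qquad\mathbb E\|\zeta_s\|^2=\sum_a|\mu_{a,s}|/\Theta_s\le1.
$$
Hence the noise law is admissible for every fixed $(t,b)$.

Fix a channel $a$, and let $\mathcal E_a$ be the event $|(x_t-\psi_t)_a|\ge\Delta g(0)$. We will show that $\Pr(\mathcal E_a)\ge1/4$. We first make four changes to the experiment and bound the total variation cost of each for the law of $(t,x_t,\mathcal Y_t)$.

**(1) Shift the initial state.** Add to $x_0$ the state with components $u\mapsto b_{a'}\Delta r^\tau g_{a'}(t-u)$, $a'\le K$. Its norm tends to zero as $\tau\to\infty$, uniformly in $(t,b)$. Since $x_0$ is a nondegenerate Gaussian, the cost is at most $0.01$ for large $\tau$. The shift adds $b_{a'}\Delta r^{\tau-s}g_{a'}(t-s)$ to coordinate $a'$ of both $x_s$ and $y_s$.

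**(2) Remove this signal from $y_{\tau+1},\dots,y_t$.** The state is left unchanged. This shifts at most $KN$ Gaussian noise coordinates by $O(\Delta)$, with constants independent of $L$. The cost is at most $0.01$ for large $L$.

**(3) Decouple the channels.** Replace $\Theta_s$ by $2K\Delta r^{\tau-s}$. Only times with $\bar h(t-s)>2$ are affected. At such a time, the probability of any outlier in either version is at most $2\Theta_s^2$. By (17), the cost is at most $4\gamma K\,\mathsf E[\bar h^2\mathbf 1_{\{\bar h>2\}}]$.

The functions $|h_{a'}|$ are independent under $\mathsf E$. Their means are at most one, and their centered fourth moments are at most $2H$. Therefore
$$
\mathsf E[\bar h^2\mathbf 1_{\{\bar h>2\}}]\le4\,\mathsf E(\bar h-\mathsf E\bar h)^4\le24H/K^2.
$$
Since $K\ge H$, the cost is at most $96\gamma$.

**(4) Delete the outliers of channel $a$.** By (17), the cost is at most
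$$
2K\Delta^2\sum_{s\le\tau}r^{2(\tau-s)}|h_a(t-s)|\le4\gamma.
$$

The four changes cost at most $0.12$ in total.

### C.5 The Memory Does Not Determine the Sign

Let $x^\circ$ be the state trajectory before the shift. In the modified experiment,
$$
y_{a,s}=x^\circ_{a,s}+v^\circ_{a,s}+b_a\Delta r^{\tau-s}(\rho_aS_a)(t-s)\qquad(s\le\tau),
$$
and
$$
x_{a,t}=x^\circ_{a,t}+b_a\Delta r^{\tau-t}g(0). \tag{21}
$$

Condition on $x^\circ$ and on $v_s^\circ$ for $s>\tau$. Condition also on the noises, outliers, signs, and residues of $t$ that belong to the other channels. The sign $b_a$, the residues of $t$ for channel $a$, and $(v^\circ_{a,s})_{s\le\tau}$ remain independent with their original laws.

Let $L^2$ be the space of real functions of channel $a$'s residues, with squared norm $\mathsf EF^2$. Define $\mathcal J:L^2\to\mathbb R^{\tau+1}$ by
$$
(\mathcal JF)_s=\sqrt{2K}\,\Delta r^{\tau-s}F(s).
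$$
Splitting the sum into full periods shows that
$$
\tfrac\omega2\,\mathsf EF^2\le\|\mathcal JF\|^2\le\omega\,\mathsf EF^2,\qquad \omega=2K\Delta^2N\sum_{0\le l<(\tau+1)/N}r^{2Nl}\le4\gamma. \tag{22}
$$

The vector $\sqrt{2K}\,(y_{a,s}-x^\circ_{a,s})_{s\le\tau}$ has the law of $\alpha+\xi+\xi'$, where
$$
\alpha=b_a\,\mathcal J[(\rho_aS_a)(t-\cdot)].
$$
Up to a known offset, the memory at time $\tau$ is a map of this vector of the type in Lemma 2. This map does not depend on $b_a$ or on channel $a$'s residues of $t$.

We verify the hypotheses of Lemma 2 for either fixed value of $b_a$. Let $j$ denote the first $q$ residues of $t$ in channel $a$.

**The projectors.** Let $E_j\subset L^2$ be spanned by the products of $\rho_a(t-\cdot)$ with the cosine and sine of $2\pi(\cdot)/N_{a,q+l}$, for $l\le K$. Its projector $\Pi_{E_j}$ is the tensor product of the projector onto $\rho_a(t-\cdot)$ and a fixed projector.

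The average of the first factor over $j$ is a convolution operator. Its eigenvalues are the squared moduli of the Fourier coefficients of $\rho_a$, divided by $\mathsf E\rho_a^2$. By Lemma 3(iv), $\mathbb E\,\Pi_{E_j}\preceq\sigma^{2\ell}I$.

The vector $\alpha$ lies in $\mathcal JE_j$. By (22), the projector $\Pi_j$ onto this space satisfies $\Pi_j\preceq(2/\omega)\mathcal J\Pi_{E_j}\mathcal J^*$. Consequently,
$$
\mathbb E\,\Pi_j\preceq2\sigma^{2\ell}I.
$$

**The exponential moment.** Let $Z\in\mathbb R^{2K}$ consist of the pairs
$$
\big(\cos(2\pi t/N_{a,q+l}),\ \sin(2\pi t/N_{a,q+l})\big),\qquad l\le K.
$$
These are independent centered unit vectors, and they are independent of $j$. By the cosine addition formula, $\alpha=K^{-1/2}\Psi_jZ$, where
$$
\|\Psi_j\|_2^2\le\tfrac\omega2\,\mathsf E\rho_a^2\le2\gamma\sqrt H.
$$

For an independent copy $Z'$, the vector $\Psi_j^\top\Psi_jZ'/K$ has squared norm at most $4\gamma^2H/K\le4\gamma^2$. Hoeffding's lemma, applied conditionally on $Z'$, gives
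$$
\mathbb E\big[e^{\langle\alpha,\alpha'\rangle}\mid j\big]\le e^{2\gamma^2}\le1+4\gamma^2.
$$

Lemma 2 and (20) now give $\mathbb E\,\mathrm{TV}(Q_\alpha,Q_0)\le\sqrt\gamma+\gamma$ for each sign. Thus every test of $b_a$ based on $t$, the memory, and the conditioned variables errs with probability at least $1/2-\sqrt\gamma-\gamma$.

The sign of $(\psi_t)_a-x^\circ_{a,t}$ is such a test. By (21) and $r^{\tau-t}\ge1$, it is correct outside $\mathcal E_a$. Returning to the admissible experiment, we obtain
$$
\Pr(\mathcal E_a)\ge\tfrac12-\sqrt\gamma-\gamma-0.12>\tfrac14.
$$

### C.6 Choice of Parameters

Summing over the channels gives, for all large $\tau$ with $N\mid\tau+1$,
$$
\frac1N\sum_{t\in(\tau,\tau+N]}R_t(\psi)\ge\frac{K\Delta^2g(0)^2}4=\frac{\gamma\,g(0)^2}{4L}.
$$
These windows cover all large times without overlap. By (19) and Lemma 3(ii),
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}R_t(\psi)\ge\frac{\gamma\,\hat f^2g(0)^2}{260}\,V_\infty\ge10^{-7}\,4^k\,V_\infty. \tag{23}
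$$

Given $n$ and $p$, take
$$
d=4000p,\qquad k=\Big\lfloor\frac{\ln n}{2000d^2}\Big\rfloor.
$$

Suppose $k\ge3$. By (18), the system has at most $n$ states and outputs. Also,
$$
n^p\le e^{4000pd^2k}=e^{d^3k}\le4^{d^3k}/2000,
$$
so (20) holds with $D=n^p$. Since $4^k\ge n^{1/(2000d^2)}/4\ge n^{c/p^2}/4$, inequality (23) proves the theorem.

If $k<3$, then $cn^{c/p^2}\le ce^3<1$. In this case take the scalar system $A=0$, $C=1$, with all ambiguity sets equal to $\mathbb D(1,1)$. Its value $V_t$ is a positive constant, and $R_t\ge V_t$ gives the claim. ∎

## Appendix D. Proof of Proposition 2

Put $m=n-3$, which is odd, and $N=2^m$. Averages $\mathsf E_c$ are over $c\in\{\pm1\}^m$. For $c,\lambda\in\{\pm1\}^m$ and $X=(x',x'')\in\mathbb R^m\times\mathbb R$, define
$$
C_cX=(\langle c,x'\rangle,\,x''),\qquad f_\lambda(c)=\operatorname{sign}\langle c,\lambda\rangle,\qquad T_\lambda=\mathsf E_c\big[\operatorname{diag}(f_\lambda(c),1)\,C_c\big].
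$$

**The system.** The state is $(X,o)$ with $o\in\mathbb R^2$, and $X$ is constant apart from process noise. During the first $N$ times, the outputs measure $C_cX$ once for each $c$. Afterward the output matrix is zero.

The next $N$ times are labeled $t_\lambda$. Apart from process noise, $o_{t_\lambda}=\Gamma T_\lambda X_{t_\lambda-1}$, where $\Gamma$ is a large parameter. At other positive times, $o$ is reset to zero. The ambiguity sets are
$$
x_0:\ \mathbb D(\Gamma^2I,0),\qquad w_t:\ \mathbb D(\Gamma^{-2}I,0),\qquad v_t:\ \mathbb D(\Gamma^{-2}I,1).
$$

Estimate $o_{t_\lambda}/\Gamma$ with the weights $\operatorname{diag}(f_\lambda(c),1)/N$, and estimate $X$ by least squares. By (3), as $\Gamma\to\infty$,
$$
\Gamma^{-2}V_{t_\lambda}\le1/N+o(1).
$$

**A low-rank matrix.** Suppose that, for every $\Gamma$, some linear filter of order $D<2^n/(16n)$ is $(1+\varepsilon)$-minimax at all times. Let $G_{\lambda,c}/N$ be the weight of measurement $c$ in its estimate of $o_{t_\lambda}/\Gamma$. The lower bound in (3) gives
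$$
\Gamma^2\big\|T_\lambda-\mathsf E_c[G_{\lambda,c}C_c]\big\|^2+\frac1N\mathsf E_c\|G_{\lambda,c}\|_2^2\le\frac{1+\varepsilon}N+o(1).
$$

The matrix $h(\lambda,c)=(G_{\lambda,c})_{11}$ factors through the filter state at time $N-1$, so its rank is less than $2^n/(16n)$. Pass to a convergent subsequence as $\Gamma\to\infty$. The limit obeys the same rank bound, and for every $\lambda$,
$$
\mathsf E_c[G_{\lambda,c}C_c]=T_\lambda,\qquad\mathsf E_c\|G_{\lambda,c}\|_2^2\le1+\varepsilon. \tag{24}
$$

**This matrix approximates majority.** Fix $\lambda$. By (24), $\mathsf E_c(G_{\lambda,c})_{22}=1$, and hence $\mathsf E_c(\|G_{\lambda,c}\|_2-1)^2\le\varepsilon$. Let $h'$ be $h$ clipped to $[-1,1]$. Then $\mathsf E_c(h-h')^2\le\varepsilon$.

Since $|\langle c,\lambda\rangle|\ge1$, the first identity in (24) gives
$$
\mathsf E_c|f_\lambda-h'|\le\mathsf E_c[(f_\lambda-h')\langle c,\lambda\rangle]=\mathsf E_c[(h-h')\langle c,\lambda\rangle]\le\sqrt{\varepsilon m}.
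$$
Using $|f_\lambda-h'|\le2$, we conclude that
$$
\mathsf E_c(f_\lambda-h)^2\le4\sqrt{\varepsilon m}+2\varepsilon. \tag{25}
$$

**Contradiction.** The singular values of the matrix $(f_\lambda(c)/N)$ are the moduli of the Fourier coefficients of the majority function. For odd $j\le m$, the squared coefficients of degree $j$ are equal, and they sum to at least $c_0j^{-3/2}$ for an absolute constant $c_0>0$ [18, Sect. 5.3].

Let $j$ be the odd number among $(m\pm1)/2$. There are $\binom mj\ge2^m/(m+1)$ coefficients of degree $j$, which is more than twice the rank of $h$. The Eckart–Young theorem gives
$$
\mathsf E_\lambda\mathsf E_c(f_\lambda-h)^2\ge\tfrac12c_0\,m^{-3/2}.
$$
This contradicts (25) when $\varepsilon=c'n^{-4}$ and $c'$ is small enough. Hence some $\Gamma$ gives the required system. ∎
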